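# Finite-Sample Inference under Synthetic Parallel Trends and Exchangeable Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Synthetic Parallel Trends (SPT) assumes that the treated unit's mean trends are a convex combination of the controls' mean trends. I construct confidence sets for the effect on one treated unit that use a single aggregate panel and allow shocks that hit whole units. They are valid in finite samples, with no restriction on the means beyond SPT. First, let the shock paths be iid Gaussian across units, with any unknown serial covariance. I prove that the textbook $t$-test in a regression on noisy pre-trends is conservative for every contrast that balances the means, although the regression is misspecified. This gives a confidence set whenever residual degrees of freedom remain. Second, let the shock paths be merely exchangeable. With at least $1+6/\alpha$ controls, I give a level $1-\alpha$ interval for any number of periods and any rule for fitting time weights. In a linear model with iid innovations, under moment and leverage conditions, its length matches a lower bound for all valid intervals as the number of controls grows. The match is to first order for unbounded innovations and within a factor of three in general.

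## 1. Introduction

A comparative case study has to deal with two problems at once. The treated unit was not chosen at random, so it may follow a different systematic path from most controls. Every unit also receives its own serially correlated shocks, which do not average out across the people who live in it (Bertrand, Duflo, and Mullainathan, 2004).

Liu (2025) answers the first problem with Synthetic Parallel Trends (SPT). Some convex combination of the controls reproduces the treated unit's untreated trends, and the researcher need not say which. This nests the weighting schemes behind difference-in-differences, synthetic control (SC), and synthetic difference-in-differences. The accompanying confidence set requires micro data and accounts only for sampling error within units. Aggregate shocks must then satisfy SPT as well. If they have a joint density and there are at least as many trends as controls, this has probability zero.

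Placebo inference answers the second problem, but it fails under SPT. Suppose that the treated unit and one control share an unusually steep mean trend, and that shocks are iid and continuous. The treated unit then has the largest realized trend about half of the time, however many controls there are.

In this paper, I show that the two problems can be solved together in finite samples. The results need neither random assignment, micro data, stationarity, nor a good pre-treatment fit. They put no condition on the number or strength of factors. They do require the shock paths to be exchangeable across units.

The first result concerns iid Gaussian shock paths with an unknown serial covariance. Regress the post-trend on a constant, the pre-trends, and a contrast between the treated unit and its synthetic control. The regressors are noisy and the conditional mean is in general not linear. Theorem 3.1 shows that the usual $t$-statistic is nevertheless dominated in absolute value by Student's $t$, for every mean matrix that the contrast balances. Convexity then reduces the unknown weights to one comparison per control (Theorem 3.2). The regression must leave at least one residual degree of freedom.

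The second result drops normality and allows any number of periods. Convex weights have total mass one, so in any partition of the controls some fold carries little weight. Time weights fitted on that fold can be checked on the remaining controls. Theorem 4.1 turns this observation into an interval that is valid for every exchangeable shock law, without moment conditions, provided there are at least $1+6/\alpha$ controls.

When no unit has high leverage, both sets are essentially no wider than the range of the controls' regression residuals plus a margin. Theorem 5.1 gives a finite-sample lower bound on the length of any valid interval. Theorem 5.2 shows that this bound is attained to first order in a linear model with unbounded innovations and in a factor model with Gaussian innovations, under the regularity conditions stated there. I do not claim optimal length at every mean matrix.

### 1.1. Related Literature

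Cox, Shi, and Shimizu (2025) and Bai et al. (2026) give uniformly valid tests for linear systems with estimated coefficients, and the latter include SPT as an example. Both rely on a growing sample from which the coefficients are estimated. Here each mean trend is observed once, with noise of unknown law. Like Bai et al., I reduce the weight set to its vertices by the intersection-union principle (Berger, 1982).

Conley and Taber (2011) and Donald and Lang (2007) allow aggregate shocks under common mean trends. The placebo test of Abadie, Diamond, and Hainmueller (2010) is exact under uniform random assignment. Liu and Xu (2026) obtain finite-sample coverage from exchangeable prediction errors, which holds if whole units are exchangeable or the estimator removes their signals exactly. They also show that exchangeable shocks alone do not suffice. Theorem 4.1 shows that SPT, together with a wider interval, does suffice. Ferguson and Ross (2021) use placebo errors to calibrate a sensitivity analysis. Here the coverage of a placebo range is derived from SPT.

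Other methods restrict behavior over time. Chernozhukov, Wüthrich, and Zhu (2021) use exchangeability or stationarity across dates. Spruk (2026) gives a Student interval under serially independent Gaussian errors and a specified bound on drift. The Gaussian model below is that of Arkhangelsky et al. (2021), without their rank, eigenvalue, or oracle-weight conditions. Ferman and Pinto (2021) show that noise biases SC even when balancing weights exist.

Carroll, Gallo, and Gleser (1985) study analysis of covariance with noisy, balanced covariates in large samples. The statistic in Theorem 3.1 is a real-valued form of that of Kelly (1986), whose null law is classical when all means vanish. The theorem resembles the chi-squared bound of Guggenberger et al. (2012), which concerns a different statistic. I am not aware of an earlier finite-sample bound with unrestricted means and unknown covariance.

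**Outline**: Section 2 sets up the model. Sections 3 and 4 treat Gaussian and exchangeable shocks. Section 5 studies length, and Section 6 concludes. The main proofs are in Appendix A and the supporting lemmas are in Appendix B.

## 2. Setup and Notation

There are $K$ units. Unit $1$ is treated and the other $n=K-1$ are controls. Outcomes are observed in pre-treatment periods $1,\dots,T_0$ and a post-treatment period $T$.

Let $Y_k=(x_k',y_k)'$ collect the untreated trends of unit $k$. The vector $x_k\in\mathbb R^p$ holds the $p=T_0-1$ pre-treatment first differences, and $y_k$ is the change from $T_0$ to $T$. Everything is observed except $y_1$, in place of which one sees $y_1^{\rm obs}=y_1+\tau$. The target is the realized effect $\tau$, which may be random. Write

$$Y_k=\mu_k+\epsilon_k,$$

with nonrandom $\mu_k\in\mathbb R^{p+1}$.

**Assumption 1** (Convex SPT). *There is $\omega=(\omega_2,\dots,\omega_K)'$ in the simplex $\Delta$ such that $\mu_1=\sum_{k\ge2}\omega_k\mu_k$.*

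In the notation of Liu (2025), the pre-treatment parts of $\mu_2,\dots,\mu_K$ are the columns of $A_{\rm pre}$, and their last entries form $a_{\rm post}$. The pre-treatment part of $\mu_1$ is $b_{\rm pre}$.

I use one of the next two assumptions on the shocks. The second implies the first, and neither restricts dependence or heterogeneity over time.

**Assumption 2** (Exchangeable Shocks). *The law of $(\epsilon_1,\dots,\epsilon_K)$ is invariant to permutations of the units.*

**Assumption 3** (Gaussian Shocks). *The $\epsilon_k$ are iid $N(0,\Sigma)$, for an unknown positive semidefinite $\Sigma$.*

**Example 1** (Parallel Trends). Parallel mean trends between the treated unit and the pooled controls is Assumption 1 with $\omega$ equal to population shares. The controls may differ arbitrarily from each other.

**Example 2** (Factor Models). Let $\mu_k=\Lambda\gamma_k$, with $\gamma_1$ in the convex hull of the control loadings. Further factors with exchangeable random loadings can be included in $\epsilon_k$. Those loadings need not satisfy any hull condition.

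**Example 3** (Perfect Pre-Treatment Match). Condition on all pre-trends. Suppose that convex weights match both $x_1$ and the conditional mean of $y_1$, and that post-period innovations are conditionally exchangeable. Assumptions 1 and 2 then hold conditionally, with shocks in the last coordinate only.

The assumptions are preserved when a fixed linear map is applied to every $Y_k$. Thus $x_k$ may be any $p$ prespecified linear summaries of the pre-period, and $y_k$ may be an average over several post-periods.

**Notation.** $X$, $y$, and $M$ have rows $x_k'$, $y_k$, and $\mu_k'$ for $k=1,\dots,K$. The vector $\iota_k$ is the $k$th basis vector of $\mathbb R^K$, and $\|z\|_S=(z'Sz)^{1/2}$. For a finite list of numbers, $R_j$ is the $j$th largest minus the $j$th smallest, so $R_1$ is the range.

## 3. Inference with Gaussian Shocks

### 3.1. Regression on Noisy Pre-Trends

The weights in Assumption 1 define a contrast $v=(1,-\omega')'$ with $v'\mathbf 1=0$ and $v'M=0$. The following result applies to any such contrast, or to several jointly.

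**Theorem 3.1.** *Let Assumption 3 hold with $\Sigma$ nonsingular. Let $V$ be a nonrandom $K\times m$ matrix of rank $m$ with $V'\mathbf 1=0$ and $V'M=0$, and suppose $d=K-1-m-p\ge1$. Let $F$ be the usual $F$-statistic for the coefficients on $V$ in the least squares regression of $y$ on $(\mathbf 1,X,V)$. Then*

$$\mathbb P(F>c)\le\mathbb P(F_{m,d}>c)\qquad\text{for every }c>0.$$

*Equality holds when the $\mu_k$ are all equal.*

Classical regression theory does not give this result. Conditional on $X$, both the numerator and the denominator of $F$ are noncentral, and the conditional rejection probability can be close to one.

The proof rests on a recursion. The two noncentrality parameters are simple functions of the sums of squares in another regression of the same kind, with one fewer unit and one fewer regressor. That regression has the same residual degrees of freedom. Concavity of the function linking the two carries the bound through an induction (Lemma B.1).

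### 3.2. A Confidence Set from One Regression

Set $d=K-2-p$ and suppose $d\ge1$. Let $t$ be the $1-\alpha/2$ quantile of Student's $t_d$, and put $\rho=t/\sqrt{d+t^2}$. Let $P$ be the orthogonal projection onto the complement of the columns of $(\mathbf 1,X)$. If these columns are linearly dependent, report $\mathbb R$.

**Procedure 1** (Pairwise Student Comparisons).

1. For a candidate effect $\tilde\tau$, compute the residuals $e=P(y^{\rm obs}-\tilde\tau\iota_1)$, where $y^{\rm obs}=y+\tau\iota_1$.
2. Reject $\tilde\tau$ if
$$e_1-e_k>\rho\,\|P(\iota_1-\iota_k)\|\,\|e\|\qquad\text{for every control }k,\tag{1}$$
or if (1) holds with $-e$ in place of $e$.
3. Let $\mathcal{CS}^{t}$ collect the values that are not rejected.

In words, a candidate is rejected when the treated residual is significantly above every control residual, or significantly below every one.

**Theorem 3.2.** *Under Assumptions 1 and 3, with $d\ge1$, we have $\mathbb P(\tau\in\mathcal{CS}^t)\ge1-\alpha$. The same holds without these assumptions if $y\mid X\sim N(c\mathbf 1+X\beta,\sigma^2I)$ for some $c,\beta,\sigma$.*

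The second statement covers selection on lagged outcomes. The researcher therefore need not know which of the two justifications applies.

If all pre-trends are used, then $d=K-1-T_0$. This is the generic dimension of the set of affine weights that fit the pre-trends exactly. The multiplicity of weights that causes partial identification in Liu (2025) supplies the degrees of freedom for inference.

To describe the set, regress $y_k$ on a constant and $x_k$ among the controls. Let $\hat u_k$ be the residuals and $\hat\sigma^2=\sum_k\hat u_k^2/d$. Let $\hat\tau$ be $y_1^{\rm obs}$ minus its prediction.

**Proposition 3.1.** *Let $(\mathbf 1,X)$ have full column rank, put $h=\max_k(1-P_{kk})$, and suppose $\kappa=1-2h-\sqrt2\rho>0$. Then*

$$\hat\tau\in\mathcal{CS}^t\subseteq\left[\hat\tau-\frac{\max_k\hat u_k+\sqrt2\,t\hat\sigma}{\kappa},\ \ \hat\tau-\frac{\min_k\hat u_k-\sqrt2\,t\hat\sigma}{\kappa}\right].$$

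When $p$ is close to $K$, the set may be unbounded. A few prespecified summaries of the pre-period are then preferable.

**Remark 3.1** (Connection to the Linear Program). For any $\beta$ and any convex $\omega$ that fits $x_1$ exactly,
$$\sum_k\omega_ky_k=x_1'\beta+\sum_k\omega_k(y_k-x_k'\beta).$$
A residual range is therefore a weak-duality bound on the plug-in version of Liu's linear program. Here the dual variable is chosen by least squares. The set does not in general shrink to the population bounds as the shocks vanish.

**Remark 3.2** (Other Weights). Suppose that $\omega$ lies in another known polytope of weights summing to one. Replace the vectors $\iota_1-\iota_k$ in (1) by the contrasts at its vertices, and the proof is unchanged. This covers known weights and bounded extrapolation.

## 4. Inference with Exchangeable Shocks

Now drop normality and let $p$ be arbitrary. For a fixed $\phi=(-\beta',1)'$, Assumption 1 places $\phi'\mu_1$ within the range of the $\phi'\mu_k$. Two difficulties remain. A shock may hide the control with the most extreme mean. Also, $\phi$ has to be fitted on controls that may themselves carry weight.

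Choose an integer $3\le L\le n$ and set

$$q=n-\lceil n/L\rceil,\qquad j=\lfloor(\alpha q-2)/4\rfloor .$$

The procedure requires $j\ge1$, that is, $q\ge6/\alpha$.

**Procedure 2** (Placebo Ranges over Folds).

1. Independently of the data, partition the controls into folds $I_1,\dots,I_L$ whose sizes differ by at most one. Let $J_l$ be the controls outside $I_l$. Fold indices are read modulo $L$.
2. From the data in $I_l$ alone, compute by any measurable rule a vector $\phi_l=(-\beta_l',1)'$ and a positive definite matrix $S_l$.
3. Put $\hat\tau_l=y_1^{\rm obs}-x_1'\beta_l$, $r_{lk}=\phi_l'Y_k$, and
$$c_l=R_j(r_{lk}:k\in J_l)+\frac2L\,\|\phi_l\|_{S_{l+1}}\max_{i,k\in J_{l+1}}\|Y_i-Y_k\|_{S_{l+1}^{-1}}.\tag{2}$$
4. Let $\mathcal{CS}^{\rm ex}$ be the smallest interval that contains, for every $l$,
$$\Big[\hat\tau_l-\max_{k\in J_l}r_{lk}-c_l,\ \ \hat\tau_l-\min_{k\in J_l}r_{lk}+c_l\Big].$$

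The two terms in (2) address the two difficulties in turn.

**Theorem 4.1.** *Under Assumptions 1 and 2, with $j\ge1$,*

$$\mathbb P(\tau\in\mathcal{CS}^{\rm ex})\ge1-\frac{4j+2}{q}\ge1-\alpha .$$

**Remark 4.1** (Few Factors). If fewer than $L$ weights are nonzero, some fold has weight zero. The proof then shows that the second term of (2) can be dropped, with coverage at least $1-4j/(q+1)$. By Carathéodory's theorem, this applies whenever the $\mu_k$ lie in an affine subspace of dimension at most $L-2$.

**Remark 4.2** (Time Weights). Units and periods can exchange roles. Treat each date as a unit whose data are the outcome differences from unit $2$, with the treated unit listed last. Assumption 1 becomes the convex version of Synthetic Parallel Biases in Liu (2025). Theorems 3.2 and 4.1 then require shocks that are iid Gaussian or exchangeable over time. They allow any heteroskedasticity and dependence across units.

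### 4.1. The Cost of Splitting

Consider ridge regression with penalty $\lambda\ge0$. Let $\bar Y=(\bar x',\bar y)'$ be the control average, and define

$$S=\frac1n\sum_{k\ge2}(Y_k-\bar Y)(Y_k-\bar Y)'+\lambda\operatorname{diag}(I_p,0).$$

Let $\hat\phi$ minimize $\phi'S\phi$ among vectors with last entry one. Put

$$s=\|\hat\phi\|_S,\qquad \hat u_k=\hat\phi'(Y_k-\bar Y),\qquad \hat\tau=\hat\phi'(Y_1^{\rm obs}-\bar Y),$$

where $Y_1^{\rm obs}=(x_1',y_1^{\rm obs})'$. For $\lambda=0$, these $\hat u_k$ and $\hat\tau$ agree with those of Section 3.

Define $S_l$ and $\phi_l$ in the same way within fold $l$, replacing $S_l$ by the identity if it is singular. With $S_{xx}$ the pre-treatment block of $S$, measure leverage by

$$\ell_x=\max_{k\ge1}\|x_k-\bar x\|^2_{S_{xx}^{-1}},\qquad \ell=\max\Big\{\ell_x,\ \max_{k\ge2}\|Y_k-\bar Y\|^2_{S^{-1}}\Big\}.$$

**Proposition 4.1.** *Fix any data with $S$ nonsingular, and draw the partition uniformly at random. Let $\delta\in(0,1)$ and suppose $\eta=\ell L\sqrt{8/(n\delta)}\le1/2$. With probability at least $1-\delta$,*

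$$\mathcal{CS}^{\rm ex}\subseteq\Big[\hat\tau-\max_k\hat u_k-R_j(\hat u)-\mathcal E,\ \ \hat\tau-\min_k\hat u_k+R_j(\hat u)+\mathcal E\Big],$$

*where $\mathcal E=s\sqrt\ell\,(8\eta+14/L)$.*

For fixed $\delta$ and $L$ of order $n^{1/4}$, the term $\mathcal E$ has order $s\,\ell^{3/2}n^{-1/4}$. The number of periods enters only through $s$ and $\ell$.

## 5. How Short Can a Valid Interval Be?

Call a possibly randomized interval *valid* if it has coverage at least $1-\alpha$ whenever Assumptions 1 and 2 hold and $\tau$ is constant. Take $\tau$ constant in this section, and let $\mathcal W=\{\omega\in\Delta:A_{\rm pre}\omega=b_{\rm pre}\}$.

**Theorem 5.1.** *Let Assumption 1 hold and let $\epsilon_k=\tilde\epsilon_k+(0',u_k)'$, where $(\tilde\epsilon_k)$ is exchangeable and independent of $(u_k)$. Put $u=(u_2,\dots,u_K)'$. With probability at least $1-2\alpha$, any valid interval has length at least*

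$$\max_{\omega\in\mathcal W}(a_{\rm post}+u)'\omega-\min_{\omega\in\mathcal W}(a_{\rm post}+u)'\omega.\tag{3}$$

*If $(\tilde\epsilon_k)$ satisfies Assumption 3, this also holds for intervals whose coverage is required only under Assumptions 1 and 3.*

The bound (3) is the width of Liu's identified set after the controls' innovations are added to their post-trends. It arises because a realized innovation cannot be told apart from a new factor.

**Remark 5.1** (Affine Weights). The proof also applies when Assumption 1 allows all affine weights. Suppose that more than one such weight fits the mean pre-trends and that $u$ has a density. Every real number must then be covered with probability at least $1-\alpha$. This holds even when the means satisfy Liu's condition for point identification, so some bound on the weights is necessary.

The next result compares (3) with the two procedures.

**Theorem 5.2.** *Fix $\alpha$ and let $K\to\infty$. Run Procedure 2 as in Section 4.1, with $L=\max\{3,\lceil n^{1/4}\rceil\}$. The dimension $p$ and all coefficients may vary with $K$.*

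*(i) (Linear model) Let $\mu_k=0$ and $y_k=x_k'\beta+u_k$, with $(x_k)$ exchangeable. Let the $u_k$ be independent of $(x_k)$ and iid from a fixed nondegenerate law with finite twelfth moment. Take $\lambda=0$ and suppose $\ell_x=o_p(n^{1/6})$.*

*Then any valid interval has length at least $R_1(u)$ with probability at least $1-2\alpha$, while*

$$|\mathcal{CS}^{\rm ex}|\le R_1(u)+2R_j(u)+o_p(1)\le3R_1(u)+o_p(1).$$

*If the $u_k$ have unbounded support, then $|\mathcal{CS}^{\rm ex}|\le(1+o_p(1))R_1(u)$. If the $(x_k,u_k)$ are iid centered Gaussian, $\mathcal{CS}^t$ obeys this last bound too, and the lower bound requires coverage only under Assumptions 1 and 3.*

*(ii) (The factor three) In (i), let $u_k$ be uniform on $\{0,1\}$. Then any valid interval has length at least $3$ with probability at least $1-8\alpha-n^{-1/2}$.*

*(iii) (Factor model) Let $x_k=\Lambda\gamma_k+\varepsilon_k$ and $y_k=\beta'\Lambda\gamma_k+u_k$, and take $\lambda=p$. Assume the following.*

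- *The loadings are nonrandom, bounded, and of fixed dimension. Their empirical distribution converges, and $\gamma_1$ is a fixed interior point of the convex hull of the limit's support.*
- *The $\varepsilon_k$ are exchangeable, $\max_k\|\varepsilon_k\|^2=O_p(p)$, and $\|\beta\|^2=O(1/p)$.*
- *The $u_k$ are iid $N(0,\sigma^2)$ for a fixed $\sigma>0$, independent of $(\varepsilon_k)$.*

*Then $|\mathcal{CS}^{\rm ex}|\le(2+o_p(1))\,\sigma\sqrt{2\log K}$. For every $\zeta>0$, any valid interval has length at least $(2-\zeta)\,\sigma\sqrt{2\log K}$ with probability at least $1-2\alpha-o(1)$.*

Part (iii) does not restrict $\Lambda$, so the factors may be arbitrarily weak or strong. It also allows far more periods than units.

## 6. Conclusion

Convex SPT supports finite-sample inference from one aggregate panel when shock paths are exchangeable across units. With Gaussian shocks and few enough regressors, one regression and a Student critical value suffice. With enough controls, the shock distribution can be left unrestricted.

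Several limits remain. Unknown heteroskedasticity in both dimensions of the panel is not covered. A 95 percent version of Procedure 2 needs at least 121 controls, so state-level studies will usually rely on Procedure 1. I have not compared the procedures in simulations. Finally, I do not know whether Theorem 3.1 has an exact analogue for penalized regression.

## Appendix A: Proofs of Main Results

**Proof of Theorem 3.1.** Let the columns of $V_0$ be an orthonormal basis of the span of $V$. Let those of $V_1$ be an orthonormal basis of the orthogonal complement of $(\mathbf 1,V)$. Put $G=V_0'[X,y]$ and $W=V_1'[X,y]$.

These matrices have $m$ and $d+p$ rows. All rows are independent Gaussian vectors with covariance $\Sigma$, and $\mathbb EG=0$. Take $a$ to be the last basis vector in Lemma B.1. Then $Q$ and $D$ are the residual sums of squares without and with $V$, so
$$F=\frac{(Q-D)/m}{D/d}.$$
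Apply the lemma to $f(z,w)=1\{dz>cmw\}$, for which $|f|_*=\mathbb P(F_{m,d}>c)$.

If the $\mu_k$ are equal, then $\mathbb EW=0$. Both noncentralities in (B.2) vanish, which gives equality. ∎

**Proof of Theorem 3.2.** At the true effect, $e=Py$. Suppose first that $\Sigma$ is nonsingular, and let $v=\sum_k\omega_k(\iota_1-\iota_k)$. If $\tau$ is rejected, averaging the inequalities with weights $\omega_k$ gives

$$|v'e|>\rho\|e\|\sum_k\omega_k\|P(\iota_1-\iota_k)\|\ge\rho\|e\|\,\|Pv\|.$$

Since $v'e=(Pv)'e$, we have $Pv\ne0$. For $V=v$, the sums of squares are $Q=\|e\|^2$ and $Q-D=(v'e)^2/\|Pv\|^2$. The display therefore implies $(Q-D)/Q>\rho^2$, which is equivalent to $F>t^2$. By Theorem 3.1, this has probability at most $\alpha$.

The matrices $[X,y]$ that lead to rejection form an open set, since they are defined by full column rank and strict inequalities. The bound holds with covariance $\Sigma+\zeta I$ for every $\zeta>0$. The portmanteau theorem extends it to singular $\Sigma$.

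For the last statement, condition on $X$. Then $e$ is a centered spherical Gaussian vector in a space of dimension $d+1$. Rejection requires its squared cosine with the fixed vector $P(\iota_1-\iota_2)$ to exceed $\rho^2$. This has probability $\alpha$, and rejection is impossible if either vector is zero. ∎

**Proof of Proposition 3.1.** Since $h<1$, the controls' design has full column rank. Adding the treated unit at its predicted value leaves the fit unchanged. With $z=\hat\tau-\tilde\tau$, it follows that
$$e=(0,\hat u')'+zP\iota_1 .$$
At $z=0$ there is no rejection, because the $\hat u_k$ sum to zero.

We have $P_{11}\ge1-h$ and $|P_{1k}|\le h$. For $z>0$, therefore,

$$e_1-e_k\ge(1-2h)z-\max_i\hat u_i,\qquad \rho\|P(\iota_1-\iota_k)\|\,\|e\|\le\sqrt2\,(t\hat\sigma+\rho z).$$

So (1) holds once $\kappa z>\max_i\hat u_i+\sqrt2\,t\hat\sigma$. The case $z<0$ is symmetric. ∎

**Proof of Theorem 4.1.** Condition on the partition and fix $l$ with $\sum_{k\in I_l}\omega_k\le1/L$. This choice does not depend on the shocks. Write

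$$\theta_k=\phi_l'\mu_k,\qquad\xi_k=\phi_l'\epsilon_k,\qquad D_\mu=\max_{i,k\in J_{l+1}}\|\mu_i-\mu_k\|_{S_{l+1}^{-1}}.$$

Define $D_Y$ like $D_\mu$, with $Y$ in place of $\mu$. Let $k^*$ maximize $\theta_k$ over $J_l$, with ties broken by index.

*Step 1: the means.* Since $L\ge3$, some control $k_0$ lies in $J_l\cap J_{l+1}$. Also $I_l\subseteq J_{l+1}$. For $i\in I_l$, the Cauchy–Schwarz inequality gives
$$\theta_i\le\theta_{k_0}+\|\phi_l\|_{S_{l+1}}D_\mu\le\theta_{k^*}+\|\phi_l\|_{S_{l+1}}D_\mu .$$
Average over all controls with weights $\omega$ and use Assumption 1. This yields $\theta_1\le\theta_{k^*}+\|\phi_l\|_{S_{l+1}}D_\mu/L$, and hence

$$\hat\tau_l-\tau=\phi_l'Y_1\le\max_{k\in J_l}r_{lk}+(\xi_1-\xi_{k^*})+\|\phi_l\|_{S_{l+1}}D_\mu/L.\tag{A.1}$$

*Step 2: the shocks.* Given the shocks in $I_l$, the vector $\phi_l$ is fixed and the other shocks are exchangeable. By Lemma B.2,
$$\xi_1-\xi_{k^*}\le R_j(r_{lk}:k\in J_l)$$
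except with probability at most $2j/(q+1)$.

*Step 3: the diameter.* Condition instead on the shocks in $I_{l+1}$, which fixes $S_{l+1}$. Suppose $D_\mu>0$. Choose $i,i'\in J_{l+1}$ and $\psi$ with $\|\psi\|_{S_{l+1}}=1$ and $\psi'(\mu_i-\mu_{i'})=D_\mu$. Then $i$ maximizes $\psi'\mu_k$ over $J_{l+1}$.

Apply Lemma B.2 with $j=1$, distinguished unit $i'$, and comparison set $J_{l+1}\setminus\{i'\}$. It gives $\psi'(\epsilon_{i'}-\epsilon_i)\le D_Y$ except with probability at most $2/q$. On that event,

$$D_\mu=\psi'(Y_i-Y_{i'})+\psi'(\epsilon_{i'}-\epsilon_i)\le2D_Y .$$

The same inequality is trivial if $D_\mu=0$.

On the events of Steps 2 and 3, (A.1) gives $\hat\tau_l-\tau\le\max_{J_l}r_{lk}+c_l$. Repeating Steps 1 and 2 with $-\phi_l$ gives $\hat\tau_l-\tau\ge\min_{J_l}r_{lk}-c_l$. The total failure probability is at most $4j/(q+1)+2/q$. ∎

**Proof of Proposition 4.1.** Put $w_k=S^{-1/2}(Y_k-\bar Y)$ for $k\ge2$. These vectors average to zero and satisfy $\|w_k\|^2\le\ell$. Fold $l$ is a simple random sample of size $m\ge n/(2L)$. If $\bar w_l$ is its average, then

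$$E_l\equiv S^{-1/2}(S_l-S)S^{-1/2}=\Big(\frac1m\sum_{k\in I_l}w_kw_k'-\frac1n\sum_{k\ge2}w_kw_k'\Big)-\bar w_l\bar w_l' .$$

The term in parentheses has expected squared Frobenius norm at most $\ell^2/m$. Also $\mathbb E\|\bar w_l\|^4\le\ell\,\mathbb E\|\bar w_l\|^2\le\ell^2/m$. Hence $\sum_l\mathbb E\|E_l\|^2\le8\ell^2L^2/n$. By Markov's inequality, $\max_l\|E_l\|\le\eta$ with probability at least $1-\delta$. Work on this event.

The vector $\psi=\phi_l-\hat\phi$ has last entry zero, so the first-order conditions give $\psi'S_l\phi_l=\psi'S\hat\phi=0$. Therefore

$$(1-\eta)\|\psi\|_S^2\le\psi'S_l\psi=-\psi'(S_l-S)\hat\phi\le\eta s\|\psi\|_S ,$$

and $\|\psi\|_S\le2\eta s$. It follows that $|\psi'(Y_k-\bar Y)|\le b\equiv2\eta s\sqrt\ell$ for every $k$, including $k=1$.

Thus $\hat\tau_l-r_{lk}$ differs from $\hat\tau-\hat u_k$ by at most $2b$. Removing entries from a list cannot increase $R_j$, so the first term of (2) is at most $R_j(\hat u)+2b$.

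For the second term, $\|\phi_l\|_{S_{l+1}}\le\sqrt{3/2}\cdot2s$ and $\|Y_i-Y_k\|_{S_{l+1}^{-1}}\le2\sqrt{2\ell}$. That term is therefore at most $14s\sqrt\ell/L$. Adding the three bounds proves the claim. ∎

**Proof of Theorem 5.1.** Condition on $(u_1,\dots,u_K)$, and let $a_1$ be the last entry of $\mu_1$. For $\omega\in\mathcal W$, consider a model with shocks $\tilde\epsilon_k$ and control means $\mu_k+(0',u_k)'$. Let its treated mean be the $\omega$-average of these control means, and let its effect be

$$\tau(\omega)=\tau+a_1+u_1-(a_{\rm post}+u)'\omega .$$

This model satisfies Assumptions 1 and 2. It satisfies Assumption 3 if $(\tilde\epsilon_k)$ does. Since $A_{\rm pre}\omega=b_{\rm pre}$, it generates exactly the conditional law of the observed data.

Each $\tau(\omega)$ is therefore covered with conditional probability at least $1-\alpha$. The two extreme values are both covered with probability at least $1-2\alpha$, and their distance is (3). ∎

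**Proof of Theorem 5.2.** Since $j/n\to\alpha/4$, we have $R_j(u)=O_p(1)$ throughout.

*(i)* Apply Theorem 5.1 with $\tilde\epsilon_k=(x_k',x_k'\beta)'$ and $\mathcal W=\Delta$. Then (3) equals $R_1(u)$.

Lemma B.3 with $w_k=0$ gives $\max_k|\hat u_k-(u_k-\bar u)|=o_p(1)$ and shows that $s$ converges to a positive constant. The moment condition gives $\max_ku_k^2=o_p(n^{1/6})$, so $\ell=o_p(n^{1/6})$. For every fixed $\delta$, both $\eta$ and $\mathcal E$ in Proposition 4.1 are then $o_p(1)$. This proves the displayed bound. If the support is unbounded, $R_1(u)\to\infty$, which gives the next claim.

For $\mathcal{CS}^t$, adding a unit cannot raise leverage, so $h\le(1+\ell_x)/n$. The control average of $\|x_k-\bar x\|^2_{S_{xx}^{-1}}$ is $p$, so $p\le\ell_x$ and $d/n\to1$. Thus $\kappa\to1$ in probability and $\hat\sigma=O_p(1)$. Now apply Proposition 3.1.

*(ii)* Let $\mathbb P_0$ be the stated law. Fix a control $k$ and $i\in\{0,1\}$. Consider the model with the same shocks, $\mu_1=\mu_k=(0',1)'$, all other means zero, and effect $\tau+i-2$. It satisfies Assumptions 1 and 2.

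In this model the event $\{u_1=1,u_k=0\}$ has probability $1/4$. Given that event, the data have the law that they have under $\mathbb P_0$ given $\{u_1=i,u_k=1\}$. For a valid interval $\mathcal C$, the event $E=\{\tau+u_1-2\notin\mathcal C\}$ therefore satisfies $\mathbb P_0(E\mid u_k=1)\le4\alpha$.

Let $\bar u$ be the control average. Averaging over $k$ gives $\mathbb E_0[2\bar u\,1_E]\le4\alpha$. Hence

$$\mathbb P_0(E)\le4\alpha+\mathbb E_0(1-2\bar u)_+\le4\alpha+\tfrac12n^{-1/2}.$$

Using the mean $(0',-1)'$ and the event $\{u_1=0,u_k=1\}$ gives the same bound for $\{\tau+u_1+1\notin\mathcal C\}$. The two points are at distance $3$.

*(iii)* Let a tilde denote centering at the control average, and let rms denote the root mean square over controls. The limiting covariance of the loadings is nonsingular. Hence, for some constant $C$ and all large $K$, every $b\in\mathbb R^p$ and every $k\ge1$ satisfy
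$$|b'\Lambda\tilde\gamma_k|\le C\operatorname{rms}(b'\Lambda\tilde\gamma).$$
With $B=\max_k\|\tilde\varepsilon_k\|=O_p(\sqrt p)$ and $\lambda=p$, it follows that

$$|b'\tilde x_k|\le C\operatorname{rms}(b'\tilde x)+(C+1)B\|b\|\le O_p(1)\|b\|_{S_{xx}},$$

uniformly in $b$ and $k$. So $\ell_x=O_p(1)$.

Apply Lemma B.3 with $w_k=-\beta'\varepsilon_k$, for which $\bar w=O_p(1)$. It gives $\hat u_k=u_k+O_p(1)$ uniformly in $k$, $s=O_p(1)$, and $\ell=O_p(\log n)$. Proposition 4.1 then yields $|\mathcal{CS}^{\rm ex}|\le R_1(u)+O_p(1)$, which proves the upper bound.

For the lower bound, choose finitely many support points whose convex hull has $\gamma_1$ in its interior. Take neighborhoods of them so small that any selection of one point from each still has $\gamma_1$ in its convex hull. Each neighborhood eventually holds a share of the controls bounded away from zero. In particular, Assumption 1 holds for large $K$.

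Put $m=\lceil\log n\rceil$. The $m$ controls with the largest $u_k$ form a simple random sample, so they meet every neighborhood with probability tending to one. They then support a weight in $\mathcal W$. The same is true of the $m$ controls with the smallest $u_k$. Since $a_{\rm post}'\omega=\beta'b_{\rm pre}$ is constant on $\mathcal W$, expression (3) is at least
$$R_m(u)=(2+o_p(1))\,\sigma\sqrt{2\log K}$$
with probability tending to one. Theorem 5.1 completes the proof. ∎

## Appendix B: Auxiliary Results

### B.1. A Comparison for Gaussian Sums of Squares

Fix $m,d\ge1$ and let $B\sim\operatorname{Beta}(m/2,d/2)$. Call a measurable $f:[0,\infty)^2\to[0,1]$ *monotone* if it is nondecreasing in its first argument and nonincreasing in its second. Define

$$|f|_*=\sup_{r\ge0}\mathbb Ef\big(rB,\,r(1-B)\big).$$

**Lemma B.1.** *Let $p\ge0$. Let $G$ be $m\times(p+1)$ and $W$ be $(d+p)\times(p+1)$. Suppose that all rows are independent Gaussian vectors with a common nonsingular covariance, and that $\mathbb EG=0$. For a fixed $a\ne0$, put*

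$$D=\min_{a'\phi=1}\|W\phi\|^2,\qquad Q=\min_{a'\phi=1}\big(\|W\phi\|^2+\|G\phi\|^2\big).$$

*Then $\mathbb Ef(Q-D,D)\le|f|_*$ for every monotone $f$.*

The proof alternates rotations of columns and rows, as in the bidiagonalization of Gaussian matrices (Silverstein, 1985).

*Proof.* Use induction on $p$, with $m$ and $d$ fixed.

*Step 1: adding noise.* Define
$$\tilde f(\nu_1,\nu_2)=\mathbb Ef\big(\chi^2_m(\nu_1),\chi^2_d(\nu_2)\big),$$
where the two noncentral chi-squared variables are independent. Each is stochastically increasing in its noncentrality, so $\tilde f$ is monotone.

Let $U$ be uniform on the unit sphere of $\mathbb R^m\times\mathbb R^d$, and let $Z$ be an independent standard Gaussian vector. Put $(\xi_1,\xi_2)=\sqrt r\,U+Z$. Then
$$\mathbb E\tilde f\big(rB,r(1-B)\big)=\mathbb Ef\big(\|\xi_1\|^2,\|\xi_2\|^2\big).$$
The vector $\xi$ is spherically symmetric. So $\|\xi_1\|^2/\|\xi\|^2$ has the law of $B$ and is independent of $\|\xi\|$. Hence

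$$|\tilde f|_*\le|f|_*.\tag{B.1}$$

*Step 2: conditioning on the regressors.* A linear change of coordinates makes the covariance the identity and $a$ a multiple of the last basis vector. Rescaling $a$ multiplies $Q$ and $D$ by a common constant, which can be absorbed into $f$ without changing $|f|_*$. We may therefore take $a$ to be the last basis vector.

Write $W=[X_1,y_1]$, $G=[X_0,y_0]$, and $\vartheta=\mathbb Ey_1$. The sums $D$ and $Q$ are the squared norms of the projections of $(y_1,y_0)$ onto the nested spaces

$$\{(z,0):X_1'z=0\}\subseteq\{(z,z_0):X_1'z+X_0'z_0=0\}.$$

Their dimensions are almost surely $d$ and $d+m$. The vector $(y_1,y_0)$ is $N((\vartheta,0),I)$ and independent of $(X_1,X_0)$. Consequently $\mathbb Ef(Q-D,D)=\mathbb E\tilde f(\nu_1,\nu_2)$, where

$$\nu_2=\min_b\|\vartheta-X_1b\|^2,\qquad\nu_1+\nu_2=\min_b\big(\|\vartheta-X_1b\|^2+\|X_0b\|^2\big).\tag{B.2}$$

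If $p=0$, then $\nu_1=0$ and $\tilde f(0,\nu_2)\le\tilde f(0,0)\le|\tilde f|_*$. Together with (B.1), this proves the base case.

*Step 3: the smaller regression.* Let $p\ge1$. Rotate the rows of $W$ so that $\vartheta=(\sqrt c,0,\dots,0)'$. The rotation is nonrandom and preserves $D$, $Q$, and the hypotheses.

Let $x'$ be the first row of $X_1$, and let $W_-$ hold the other rows. Almost surely $x\ne0$. Define

$$D_-=\min_{x'b=1}\|W_-b\|^2,\qquad Q_-=\min_{x'b=1}\big(\|W_-b\|^2+\|X_0b\|^2\big).$$

Rescale $b$ in (B.2) and minimize first with $x'b=z$ held fixed. This gives

$$\nu_2=c\min_z\big\{(1-z)^2+z^2D_-\big\}=\Psi(D_-),\qquad\text{where }\Psi(w)=\frac{cw}{1+w}.$$

In the same way, $\nu_1+\nu_2=\Psi(Q_-)$. Thus $\tilde f(\nu_1,\nu_2)=g(Q_--D_-,D_-)$, where

$$g(z,w)=\tilde f\big(\Psi(z+w)-\Psi(w),\ \Psi(w)\big).$$

The function $\Psi$ is nondecreasing and concave, so $g$ is monotone. Since $\Psi(0)=0$, concavity also gives $\Psi(r(1-B))\ge(1-B)\Psi(r)$. Therefore

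$$g\big(rB,r(1-B)\big)\le\tilde f\big(B\Psi(r),(1-B)\Psi(r)\big),$$

and $|g|_*\le|\tilde f|_*$.

Finally, $(X_0,W_-)$ is independent of $x$. Conditional on $x$, it satisfies the hypotheses with $p-1$ in place of $p$, the same $m$ and $d$, and $a=x$. The induction hypothesis and (B.1) give
$$\mathbb Ef(Q-D,D)=\mathbb Eg(Q_--D_-,D_-)\le|g|_*\le|f|_*.\qquad∎$$

### B.2. Exchangeable Variables with Unequal Shifts

**Lemma B.2.** *Let $\xi_0,\dots,\xi_N$ be exchangeable real random variables and let $\theta_1\ge\dots\ge\theta_N$ be constants. Put $Z_k=\theta_k+\xi_k$ for $k\ge1$. For $1\le j\le N/2$,*

$$\mathbb P\big(\xi_0-\xi_1>R_j(Z_1,\dots,Z_N)\big)\le\frac{2j}{N+1}.$$

*Proof.* Let $d_i=\xi_i-\xi_{i+1}$ for $0\le i\le N$, with $\xi_{N+1}=\xi_0$. For $1\le i<N$, the ordering of the shifts gives $d_i\le Z_i-Z_{i+1}$.

This difference exceeds $R_j$ only if $Z_i$ is above the $j$th largest value or $Z_{i+1}$ is below the $j$th smallest. At most $2(j-1)$ indices qualify. So if $d_0>R_j$, at most $2j$ indices $i\in\{0,\dots,N\}$ satisfy $d_i\ge d_0$.

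The rest is the rank argument of conformal prediction (Vovk, Gammerman, and Shafer, 2005), applied to cyclic shifts. At most $2j$ indices $k$ can satisfy $\#\{i:d_i\ge d_k\}\le2j$. The law of $(d_0,\dots,d_N)$ is invariant to cyclic shifts. Hence $k=0$ is such an index with probability at most $2j/(N+1)$. ∎

### B.3. Ridge Residuals

**Lemma B.3.** *Let the controls satisfy $y_k=x_k'\beta+w_k+u_k$. Suppose the $u_k$ are iid from a fixed law with variance $\sigma^2\in(0,\infty)$, independent of all $(x_k,w_k)$. Put $\bar w=\max_k|w_k|+\sqrt\lambda\|\beta\|$. If $\ell_x=o_p(\sqrt n)$ and $(2+\sqrt{\ell_x})\bar w=O_p(1)$, then*

$$\max_k|\hat u_k-(u_k-\bar u)|\le(2+\sqrt{\ell_x})\bar w+o_p(1),\qquad \sigma-o_p(1)\le s\le\sigma+\bar w+o_p(1),$$

*and $\ell\le\ell_x+\max_k\hat u_k^2/s^2$.*

*Proof.* Let $\tilde X$, $\tilde w$, and $\tilde u$ be the centered control data. The ridge normal equations give $\hat u=\tilde u+g-Hu$, where

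$$g=\tilde w-\tilde XS_{xx}^{-1}\big(\tilde X'w/n-\lambda\beta\big),\qquad H=\tilde XS_{xx}^{-1}\tilde X'/n .$$

Since $S_{xx}$ dominates both $\tilde X'\tilde X/n$ and $\lambda I$, we have $\|\tilde X'w/n-\lambda\beta\|_{S_{xx}^{-1}}\le\bar w$. Hence $\max_k|g_k|\le(2+\sqrt{\ell_x})\bar w$.

Conditional on the regressors, $\|\tilde X'u/n\|^2_{S_{xx}^{-1}}$ has mean at most $\sigma^2\ell_x/n$. So $\max_k|(Hu)_k|=O_p(\ell_x/\sqrt n)=o_p(1)$. This proves the first claim.

Evaluating the ridge objective at $\beta$ gives the upper bound on $s$. The vector $g$ sums to zero, has entries that are uniformly $O_p(1)$, and is independent of $u$. Thus $\tilde u'\hat u/n\to\sigma^2$ in probability. The Cauchy–Schwarz inequality then gives $s\ge\|\hat u\|/\sqrt n\ge\sigma-o_p(1)$.

The last claim follows from the partitioned inverse $S^{-1}=\operatorname{diag}(S_{xx}^{-1},0)+\hat\phi\hat\phi'/s^2$. ∎
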